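# Sharp limits of the multiplier bootstrap for distributed regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous confidence bands at $T$ points can be attached to an average of $P$ local estimators by resampling the estimators themselves. Avanesov (2021) bounds the error of this procedure by $P^{-1/6}$ up to logarithms, and asserts that any multipliers with mean and variance one may replace resampling. We determine how far this is true. For every multiplier law we give a necessary and sufficient condition for consistency with bounded local estimators of arbitrary covariance. For multipliers of tail index $q\in(2,4)$ we find the exact order of the worst-case error, logarithms included. Two moments are not enough however slowly $T$ grows, and the coverage can tend to zero. The rate $P^{-1/6}$ fails below tail index three and is attained at three.

## 1 Introduction

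Suppose that i.i.d. observations
$$y_i=f^*(X_i)+\varepsilon_i$$
are spread evenly over $P$ machines. Each machine runs the same base algorithm and reports its predictions at deterministic points $\tilde X_1,\dots,\tilde X_T$, and the reports are averaged. Avanesov (2021) builds simultaneous bands by resampling the $P$ reports. Apart from a bias term, Theorem 1 of that paper bounds the bootstrap error by a multiple of
$$\Big(\frac{\log^7(TP)}{P}\Big)^{1/6}\log P\,\big(1+\log^{1/3}T\big). \tag{1}$$
The correlations between predictions are unrestricted, which matters because prediction points may be close together. Remark 3 there proposes a more convenient distributed scheme, in which each machine weights its report by a random multiplier of mean and variance one. It states that all the results carry over because the first two moments match.

In a fixed Banach space the corresponding question is classical. The multiplier central limit theorem holds in general exactly when $\int_0^\infty\mathbb P(|w|>x)^{1/2}dx<\infty$ (Ledoux and Talagrand, 1986). That theorem does not give rates for rectangles of growing dimension.

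The high-dimensional theory mostly uses light-tailed multipliers (Chernozhukov, Chetverikov and Kato, 2017; Deng and Zhang, 2020), as does its distributed version (Yu, Chao and Cheng, 2020). Chernozhukov, Chetverikov, Kato and Koike (2022), CCKK below, obtain the rate $(\log^5(TP)/P)^{1/4}$. For summands whose sup-norm has $q$ moments, their Gaussian approximation has the further term $(\log T)^{3/2-1/q}P^{1/q-1/2}$. This is the closest upper bound to ours. The preprint arXiv:2612.11551 treats Gaussian multipliers and prescribed rectangles under arbitrary covariance. Kock and Preinerstorfer (2024) find phase transitions caused by heavy tails of the data. We know of no necessary and sufficient condition on the multipliers in this setting.

This paper gives such a condition. It also shows that for tail index $q\in(2,4)$ and $T\ge P^5$, the worst-case error has order
$$1\wedge\frac{(\log T)^{3/2-1/q}}{P^{1/2-1/q}(\log P)^{1-1/q}}.$$
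The lower bound, and the resulting threshold on $T$ for prescribed rectangles, hold for every $q>2$.

## 2 The method

Let $\hat{\mathsf f}_p\in\mathbb R^T$ be the report of machine $p$. For a scale $\sigma>0$ put $Z_p=(\hat{\mathsf f}_p-\mathbb E\hat{\mathsf f}_p)/\sigma$. Let $w_p$ be i.i.d. and independent of the data, with a fixed law satisfying $\mathbb Ew_p=\operatorname{Var}w_p=1$. Write $\xi_p=w_p-1$, and let bars denote averages over $p$. The normalized error and its bootstrap counterpart are
$$U=\frac1{\sqrt P}\sum_pZ_p,\qquad U^w=\frac1{\sqrt P}\sum_p\xi_p(Z_p-\bar Z)=\frac1{\sqrt P}\sum_p(\xi_p-\bar\xi)Z_p .$$
With $\mathbb P^w$ denoting probability given the data, we study the divergence used by Avanesov,
$$\Delta\mathbb P=\sup_{l,u\in\mathbb R^T}\Delta(l,u),\qquad \Delta(l,u)=\big|\mathbb P(l<U<u)-\mathbb P^w(l<U^w<u)\big|.$$

**Remark 1.** Avanesov's formula weights the reports without centring them. Centring is needed for the second moments to match, so we include it. Our examples have $\mathbb E\hat{\mathsf f}_p=0$, and the lower bounds hold for both versions: replace $\bar\xi$ by $0$ in their proofs.

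**Remark 2.** We set bias aside. A bias of size $\mathcal B$ adds $C\mathcal B\sqrt{P\log T}/\sigma$ to the upper bounds, by Lemma 6.

## 3 Theoretical analysis

Throughout, $T\ge16$ and $L=\log T$. The norm $\|\cdot\|$ is the largest absolute entry of a vector or matrix, and $\mathbb E[X;A]=\mathbb E[X1_A]$. Constants $c,C$ may depend on the multiplier law and on $\mathcal G$ below, but not on $P$ or $T$. Limits are taken as $P\to\infty$ with $T=T(P)$. We write $\Sigma=\operatorname{Var}Z_1$ and $\hat\Sigma$ for the empirical covariance, and let $\gamma\sim\mathcal N(0,\Sigma)$ and $\hat\gamma\sim\mathcal N(0,\hat\Sigma)$. The standard normal tail is $\bar\Phi$.

### 3.1 General theory

Fix $\mathcal G\ge2$. The first two assumptions are those of Avanesov (2021), and the third strengthens the first.

**Assumption 1 (Variance control).** $\mathbb P(\|Z_1\|>(1+x)\mathcal G)\le e^{-x}$ for all $x>0$.

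**Assumption 2 (Non-degeneracy).** $\Sigma_{tt}\ge1$ for all $t$.

**Assumption 3 (Boundedness).** $\|Z_1\|\le\mathcal G$.

Define the worst-case errors
$$R=\sup\,\mathbb E\,\Delta\mathbb P,\qquad r=\sup\,\sup_{l,u}\mathbb E\,\Delta(l,u).$$
The outer suprema run over the laws of $Z_1$ allowed by the assumptions in force. Thus $r\le R$, and $r$ concerns rectangles prescribed in advance. Both are nondecreasing in $T$, since coordinates can be repeated.

**Theorem 1.** *Impose Assumptions 2 and 3, and let $L^3\log^2L=o(P)$. Put $y=|\xi|L^{3/2}/\sqrt P$. Then $r\to0$ if and only if*
$$\mathcal E(\lambda):=\mathbb E\Big[\xi^2\min\Big\{e^{\lambda y}-1,\ L+\frac{L^2}{y}\Big\}\Big]\to0\quad\text{for every }\lambda>0. \tag{2}$$
*If $L^4=o(P)$, then (2) is also necessary and sufficient for $R\to0$.*

For bounded $T$, condition (2) always holds, by dominated convergence. In general it forces $L\,\mathbb E[\xi^2;|\xi|>\sqrt P]\to0$. The tail of a second moment can decay arbitrarily slowly, so every sequence $T\to\infty$ admits multipliers of mean and variance one that fail. For comparison with the ranges in the theorem, (1) tends to zero only when $L^9=o(P)$.

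The condition reflects two ways to fail. First, part of the variance may come from values too rare to be drawn, and then the band is too narrow. Second, among many nearly identical predictions, one may put a little extra weight on exactly the machines with the largest multipliers, and then the band is too wide. Isolating the largest multipliers with sparse coordinates is an idea found in Ledoux and Talagrand (1986).

For sufficiency we use Slepian–Stein interpolation with a smooth maximum, as in Chernozhukov et al. (2017). The usual bounds on its third derivative are too crude here. We bound that derivative by a Fisher information, using log-concavity, and bound the Fisher information by an entropy. Appendix A has the details.

**Remark 3.** Our examples are base algorithms covered by Avanesov's general theorem. For a symmetric law of $Z$, take $f^*=0$ and random signs as noise. Realize $Z$ as a function of the continuously distributed $X_1$, and report $y_1Z(X_1)$. We do not claim that Kernel Ridge Regression attains the worst case.

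### 3.2 Multipliers with polynomial tails

For $q>2$ put
$$\omega_q=\frac{L^{3/2-1/q}}{P^{1/2-1/q}(\log P)^{1-1/q}}.$$

**Theorem 2.** *Impose Assumptions 1 and 2. Let $P$ be sufficiently large and $T\ge P^5$.*

1. *If $\mathbb P(|\xi|>x)\ge c_0x^{-q}$ for all large $x$, then $R\ge r\ge c(1\wedge\omega_q)$. This remains true under Assumption 3.*
2. *If $q<4$ and $\mathbb P(|\xi|>x)\le C_0x^{-q}$ for all $x>0$, then $R\le C\omega_q$.*

At $q=3$ the rate is
$$\omega_3=\Big(\frac{\log^7T}{P}\Big)^{1/6}(\log P)^{-2/3}.$$
So the bound (1), read in expectation, is false for every tail index below three and true whenever $\mathbb E|w|^3<\infty$. At tail index three, with $T\ge P^5$ and $\omega_3\le1$, it can be improved by the factor $\log^{1/3}T\,\log^{5/3}P$ and by no more.

The theorem also shows that the polynomial-moment term of CCKK has the right powers of $P$ and $\log T$. For multipliers, the exact rate is smaller than that term by $(\log P)^{1-1/q}$.

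**Corollary 1.** *Impose Assumptions 2 and 3, and let $\mathbb P(|\xi|>x)\asymp x^{-q}$ as $x\to\infty$, for any $q>2$. Then $r\to0$ if and only if*
$$\log T=o\Big(P^{\frac{q-2}{3q-2}}(\log P)^{\frac{2q-2}{3q-2}}\Big).$$
*For $q<6$ the same holds for $R$.*

We leave open the exact rate for $q\ge4$ and the threshold for $R$ when $q\ge6$.

## 4 Example

The failure can be complete. Let $T=P$, let $Z_1$ consist of independent random signs, and let $\mathbb P(|\xi|>x)\asymp x^{-2}(\log x)^{-3/2}$.

With probability tending to one, no $|\xi_p|$ exceeds $\sqrt P$. The average of $\xi_p^21\{|\xi_p|\le\sqrt P\}$ has mean at most $1-3cL^{-1/2}$ and variance $O(L^{-3/2})$. Hence $P^{-1}\sum_p(\xi_p-\bar\xi)^2\le1-2cL^{-1/2}$ with probability tending to one.

Put $u^2=2L-2c\sqrt L$. Hoeffding's inequality, applied given the multipliers, yields
$$\mathbb P(\|U^w\|\ge u)\le2e^{-c\sqrt L}+o(1).$$
So any fixed bootstrap quantile of $\|U^w\|$ is at most $u$ with probability tending to one. But $T\bar\Phi(u)\to\infty$, so (5) below gives $\mathbb P(\|U\|\le u)\to0$. The constant-width bootstrap band therefore has coverage tending to zero at every nominal level.

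## Appendix A. Proof of Theorem 1

Let $\mathsf d(V,V')$ be the largest difference between the probabilities that $V$ and $V'$ assign to a rectangle. In Lemmas 1–4 we replace each vector $V$ by $(V,-V)$ without changing notation. Rectangles then become events $\{\max_t(x_t+V_t)<0\}$ with $x\in\mathbb R^{2T}$.

For $\beta\ge2$ put
$$K=\log(2T\beta),\qquad F(x)=\beta^{-1}\log\sum_te^{\beta x_t},\qquad \pi=\nabla F.$$
Let $\varphi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[K/\beta,\infty)$, with $|\varphi^{(j)}|\le C(\beta/K)^j$ for $j=1,2$. With $\Lambda$ standard logistic, define
$$\Psi(x)=\mathbb E\varphi(F(x)+\Lambda/\beta),\qquad \mathsf d_\beta(V,V')=\sup_x|\mathbb E\Psi(x+V)-\mathbb E\Psi(x+V')|.$$
We have $\Psi(x)\ge1-1/\beta$ if $\max_tx_t\le-2K/\beta$, and $\Psi(x)\le1/\beta$ if $\max_tx_t\ge2K/\beta$. For a centred Gaussian $G$ with variances at least $1/2$, Lemma 6 therefore gives
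$$\mathsf d(V,G)\le\mathsf d_\beta(V,G)+CK\sqrt L/\beta. \tag{3}$$
If $\beta=\mu L^{3/2}$ with $\mu\ge2$, the last term is at most $C\mu^{-1}\log\mu$.

**Lemma 1.** *Let $G\sim\mathcal N(0,\Omega)$ with $\|\Omega\|\le C$, and $\bar\Psi=\mathbb E\Psi(\cdot+G)$. There are positive semidefinite matrices $J(x)$ such that, for all $x,a,v$:*

*(a) $J(x+v)\preceq e^{6\beta\|v\|}J(x)$;*

*(b) $|\partial_a^2\bar\Psi(x+v)-\partial_a^2\bar\Psi(x)|\le CK^{-1}(e^{6\beta\|v\|}-1)\,a^\top J(x)a$;*

*(c) $\operatorname{tr}(J(x)\Omega)\le CK$, and $\operatorname{tr}(J(x)S)\le9\beta^2\|S\|$ for every matrix $S$.*

*Proof.* Draw an index $t$ from $\pi(x)$ and, independently, $u=F(x)+\Lambda/\beta$. The pair has density
$$k(t,u;x)=\frac{\beta e^{\beta(u+x_t)}}{\big(e^{\beta u}+\sum_se^{\beta x_s}\big)^2}.$$
This is log-concave in $x$, with $\|\nabla\log k\|_1\le3\beta$ and $\partial_v^2\log k\ge-2\beta^2\|v\|^2$. Both bounds pass to the mixture $\bar k=\mathbb Ek(t,u;x+G)$. By Prékopa's theorem, $\bar k$ is also log-concave in $x$.

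Put $\ell=\log\bar k$ and $J=\int\bar k\,\nabla\ell\nabla\ell^\top$, where $\int$ sums over $t$ and integrates over $u$. Differentiating $\int\bar k=1$ twice and using $\partial_a^2\ell\le0$ gives
$$\int\bar k\,|\partial_a^2\ell|=a^\top Ja,\qquad \int|\partial_a^2\bar k|\le2a^\top Ja. \tag{4}$$
Concavity also gives $|\partial_a\partial_v\ell|\le\sqrt2\beta\|v\|\,|\partial_a^2\ell|^{1/2}$. By Cauchy–Schwarz and (4),
$$|\partial_v(a^\top Ja)|=\Big|\int\bar k\big[\partial_v\ell\,(\partial_a\ell)^2+2\partial_a\ell\,\partial_a\partial_v\ell\big]\Big|\le6\beta\|v\|\,a^\top Ja.$$
This proves (a).

Next, $\partial_v\bar\Psi=\int v_t\varphi'(u)\bar k$. So (4) gives $|\partial_v\partial_a^2\bar\Psi|\le C(\beta/K)\|v\|\,a^\top Ja$. Integrating along the segment and using (a) proves (b).

For (c), write $G=Ag$ with $g$ standard normal, and draw $(t,u)$ from $k(\cdot\,;x+G)$. Gaussian integration by parts gives
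$$\operatorname{tr}(J\Omega)=\mathbb E\,\big|\mathbb E[g\mid t,u]\big|_2^2.$$
A law with mean $m$ has relative entropy at least $|m|_2^2/2$ with respect to the standard normal law. The right side is thus at most twice the mutual information of $g$ and $(t,u)$. That information is at most $\mathbb E\log(k/k_0)$ for any density $k_0$. The choice $k_0=(4T)^{-1}e^{-|u-F(x)|}$ bounds it by $\log(4T\beta)+\mathbb E\|G\|+\mathbb E|\Lambda|\le CK$. The second claim follows from $\|\nabla\ell\|_1\le3\beta$. ∎

**Lemma 2.** *Let $(V_p,V_p')$ be independent pairs of bounded vectors with $\mathbb E[V_p\mid V_p']=0$, and let $V,V'$ be their sums. Let $G\sim\mathcal N(0,S)$ with $S=\operatorname{Var}V$ and $G_0\sim\mathcal N(0,S_0)$ be independent of each other and of the pairs, with $\|S\|+\|S_0\|\le C$. Put*
$$H_p=e^{6\beta(\|V_p\|+\|V_p'\|)}-1,\qquad Q_p=\mathbb E\big[(H_p+\mathbb EH_p)V_pV_p^\top\big],\qquad Q=\sum_pQ_p,$$
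*and assume $\mathbb EH_p\le1$. Then $\mathsf d_\beta(V+V'+G_0,\ G+V'+G_0)$ is at most $C\delta$ if $Q\preceq\delta S_0$, and at most $C\delta\log\beta$ if $Q\preceq\delta S$.*

*Proof.* For $s\in[0,1]$ apply Lemma 1 with $\Omega=S_0+sS$. Put $Y=x+\sqrt{1-s}\,V+V'$ and $h(s)=\mathbb E\bar\Psi(Y)$. Let $Y_p$ be $Y$ without the $p$-th pair, and let $\tilde V_p$ be an independent copy of $V_p$. Since $\mathbb E\partial_{V_p}\bar\Psi(Y_p+V_p')=0$,
$$2h'(s)=\sum_p\mathbb E\Big[\partial^2_{\tilde V_p}\bar\Psi(Y)-\int_0^1\partial^2_{V_p}\bar\Psi\big(Y_p+V_p'+\theta\sqrt{1-s}\,V_p\big)d\theta\Big].$$
The expectations of the two terms cancel when both arguments are replaced by $Y_p$. So (b) gives $|h'|\le CK^{-1}\sum_p\operatorname{tr}(\mathbb EJ(Y_p)\,Q_p)$.

By (a), independence and Jensen's inequality,
$$\mathbb EJ(Y)\succeq\mathbb E\big[(1+H_p)^{-1}\big]\,\mathbb EJ(Y_p)\succeq\tfrac12\mathbb EJ(Y_p).$$
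Hence $|h'|\le CK^{-1}\mathbb E\operatorname{tr}(J(Y)Q)$. By (c), this is at most $C\delta$ in the first case and $C\delta\min(1/s,\beta^2)$ in the second. Integrate over $s$. ∎

Take $V_p=Z_p/\sqrt P$, $V_p'=0$, $S_0=0$ and $\beta=\mu L^{3/2}$, so that $\delta=C\beta/\sqrt P$. Let $P\to\infty$ and then $\mu\to\infty$ in (3). Uniformly under the assumptions of Theorem 1,
$$\mathsf d(U,\gamma)\to0. \tag{5}$$
We use this light-tailed approximation only as a tool and claim no priority for it.

The next lemma treats the multipliers given the data. Fix $M_0\ge1$ with $\mathbb E[\xi^2;|\xi|>M_0]\le1/100$. Write $z_p=Z_p-\bar Z$, $b_p=1\vee\|z_p\|$ and $\alpha_p=6\beta b_p/\sqrt P$.

**Lemma 3.** *Fix data with $1/2\le\hat\Sigma_{tt}\le C$ for all $t$, and levels $M_p\ge M_0$. Then, conditionally on the data,*
$$\mathsf d(U^w,\hat\gamma)\le C\Big(\frac{K\sqrt L}\beta+\sqrt L\,A_1+\frac{\beta}{\sqrt L}A_2+A_3+\max_p\alpha_p\log\beta\Big),$$
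*where*
$$A_1=\frac1{\sqrt P}\sum_pb_p\,\mathbb E[|\xi|;|\xi|>M_p],\qquad A_2^2=\frac1P\sum_pb_p^2\,\big(\mathbb E[\xi^2;|\xi|>M_p]\big)^2,$$
$$A_3=\max_p\mathbb E\big[\xi^2(e^{\alpha_p|\xi|}-1);|\xi|\le M_p\big].$$

*Proof.* We may assume that $A_3$ and $\alpha=\max_p\alpha_p$ are below a small constant.

*Large multipliers.* Write $\xi_p=(1-I_p)\xi_p^\circ+I_p\xi_p^+$ with independent ingredients. Here $\xi_p^\circ$ and $\xi_p^+$ have the laws of $\xi$ given $|\xi|\le M_p$ and given $|\xi|>M_p$, and $I_p$ is Bernoulli. Put $U^\circ=P^{-1/2}\sum_p(\xi_p^\circ-\mathbb E\xi_p^\circ)z_p$. Then
$$\|U^w-U^\circ\|\le P^{-1/2}\sum_pb_p\big(2I_p|\xi_p^+|+|\mathbb E\xi_p^\circ|\big).$$
The right side is independent of $U^\circ$ and has mean at most $4A_1$. Conditioning on it and using Lemma 6 gives
$$\mathsf d(U^w,\hat\gamma)\le\mathsf d(U^\circ,\hat\gamma)+C\sqrt LA_1.$$

*Small multipliers.* Split $\xi_p^\circ-\mathbb E\xi_p^\circ=\zeta_p+\zeta_p'$, where
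$$\zeta_p=\big(\xi_p^\circ-\mathbb E[\xi\mid|\xi|\le M_0]\big)1\{|\xi_p^\circ|\le M_0\}.$$
Then $\mathbb E[\zeta_p\mid\zeta_p']=0$, $\mathbb E\zeta_p^2\ge1/2$, $|\zeta_p|\le C$ and $|\zeta_p|+|\zeta_p'|\le|\xi_p^\circ|+1$.

Put $\bar H_p=e^{\alpha_p(|\xi_p^\circ|+1)}-1$. The inequality $e^x-1\le xe^x$ and the definition of $A_3$ give
$$\mathbb E\bar H_p\le C\alpha,\qquad \mathbb E\big[(|\xi_p^\circ|+1)^2\bar H_p\big]\le C(A_3+\alpha).$$
Apply the second case of Lemma 2 to $V_p=\zeta_pz_p/\sqrt P$ and $V_p'=\zeta_p'z_p/\sqrt P$. At a cost of $C\alpha\log\beta$ in $\mathsf d_\beta$, it replaces $V$ by an independent Gaussian vector with covariance $S_0\succeq\hat\Sigma/2$.

*Intermediate multipliers.* Apply the first case of Lemma 2 with this Gaussian vector as $G_0$, with $V_p=\zeta_p'z_p/\sqrt P$ and $V_p'=0$. The cost is $C(A_3+\alpha)$.

*Lost variance.* We have reached $P^{-1/2}\sum_p(\operatorname{Var}\xi_p^\circ)^{1/2}g_pz_p$ with independent standard normal $g_p$. Now $|\operatorname{Var}\xi_p^\circ-1|\le C\,\mathbb E[\xi^2;|\xi|>M_p]$. So the expected sup-distance of this vector from $\hat\gamma=P^{-1/2}\sum_pg_pz_p$ is at most $C\sqrt LA_2$. As $\Psi$ is $C\beta/L$-Lipschitz, (3) completes the proof. ∎

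**Lemma 4.** *If $L^4=o(P)$, then $\mathbb E\,\mathsf d(\hat\gamma,\gamma)\to0$ uniformly under Assumptions 2 and 3, the distance being computed given the data.*

*Proof.* We use the interpolation of Chatterjee (2005). Let $\gamma^\theta\sim\mathcal N(0,\theta\hat\Sigma+(1-\theta)\Sigma)$, $D^\theta_{st}=\operatorname{Var}(\gamma^\theta_s-\gamma^\theta_t)$ and $\eta=\sqrt{L/P}$. By Bernstein's inequality and a union bound, the event
$$\|\hat\Sigma-\Sigma\|\le A\eta,\qquad |D^1_{st}-D^0_{st}|\le A\big(\eta\sqrt{D^0_{st}}+\eta^2\big)\quad\text{for all }s,t$$
has probability arbitrarily close to one when the constant $A$ is large. Use $\eta\sqrt D\le(LD+1)/\sqrt P$ and $D^0\le D^\theta+|D^1-D^0|$. On this event, for large $P$,
$$|D^1_{st}-D^0_{st}|\le4A(LD^\theta_{st}+1)/\sqrt P.$$
With $\pi=\pi(x+\gamma^\theta)$, Gaussian integration by parts gives
$$\frac\beta2\,\mathbb E\sum_{s,t}\pi_s\pi_tD^\theta_{st}=\mathbb E\langle\pi,\gamma^\theta\rangle\le C\sqrt L.$$
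For $\beta=\mu L^{3/2}$ it follows that
$$\Big|\frac d{d\theta}\mathbb E\Psi(x+\gamma^\theta)\Big|\le\frac{C\beta^2}{L^2}\|\hat\Sigma-\Sigma\|+\frac{C\beta^2}L\,\mathbb E\sum_{s,t}\pi_s\pi_t|D^1_{st}-D^0_{st}|\le\frac{CA\mu^2L^2}{\sqrt P}.$$
Use (3), let $P\to\infty$, and then let $\mu,A\to\infty$. ∎

The last lemma is the construction behind the lower bounds.

**Lemma 5.** *Let $T\to\infty$ and $L^3\log^2L=o(P)$. For every $\kappa\in(0,1)$ there is $c_\kappa>0$ with the following property. Let $\nu\in(0,1]$, $n\ge1$ and $\theta\le L^{-1/2}$ satisfy $\sqrt{\nu L}+L/\sqrt P\le c_\kappa\theta$. Suppose that with probability at least $\kappa$ there are disjoint sets $B_1,\dots,B_j\subset\{p:|\xi_p|\ge2\}$, each of size $n$, such that*
$$j\log\frac8{1\wedge\nu n}\le\frac L4,\qquad \sum_{i\le j}\min_{p\in B_i}|\xi_p|\ge2\theta\sqrt P. \tag{6}$$
*Then $r\ge c_\kappa\theta\sqrt L$ for large $P$, under Assumptions 2 and 3.*

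*Proof.* Index the coordinates by pairs $t,u\le\lfloor\sqrt T\rfloor$, with repetitions if needed, and set
$$Z_{p,(t,u)}=\epsilon_{pt}+h_{pu}.$$
All ingredients are independent. The $\epsilon_{pt}$ are random signs and $h_{p1}=0$. For $u\ge2$, $h_{pu}$ equals $\pm1$ with probability $\nu/2$ each, and $0$ otherwise.

The largest coordinate of $U$ is $W_1+W_2$, the sum of the maxima of the two parts. Likewise the largest coordinate of $U^w$ is $W_1^w+W_2^w$. Both $W_2$ and $W_2^w$ are nonnegative, and Bernstein's inequality gives $\mathbb EW_2\le C(\sqrt{\nu L}+L/\sqrt P)$.

Condition on multipliers satisfying (6) and $|\bar\xi|\le1$, and fix $u\ge2$. The set $B_i$ contains a nonzero $h_{pu}$ with probability at least $(1\wedge\nu n)/2$. Given this, symmetry shows that with probability at least $1/4$,
$$\sum_{p\in B_i}(\xi_p-\bar\xi)h_{pu}\ge\tfrac12\min_{p\in B_i}|\xi_p|.$$
The sum over the indices outside all $B_i$ is nonnegative with probability at least $1/2$. So $P^{-1/2}\sum_p(\xi_p-\bar\xi)h_{pu}\ge\theta$ with probability at least $e^{-L/4}/2$. There are at least $e^{L/2}-2$ independent choices of $u$. Unconditionally, therefore, $\mathbb P(W_2^w\ge\theta)\ge\kappa-o(1)$.

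By (5) and the Gumbel limit for Gaussian maxima, some interval $[x_0,x_0+a]$ with $a=C_\kappa L^{-1/2}\ge\theta$ contains $W_1$ with probability at least $1-\kappa/4$. We may assume $r\le\kappa/16$. Apply the definition of $r$ to the law without the $h$-part. It shows that, with probability at least $\kappa/2$, $W_1^w$ lies in this interval and $W_2^w\ge\theta$.

Let $g$ rise linearly from $0$ to $1$ on $[x_0,x_0+2a]$ and be constant elsewhere. Applying the definition of $r$ to both laws,
$$2r\ge\mathbb E\big[g(W_1^w+W_2^w)-g(W_1^w)\big]-\mathbb E\big[g(W_1+W_2)-g(W_1)\big]\ge\frac{\kappa\theta/2-\mathbb EW_2}{2a}.$$
This gives the claim when $c_\kappa$ is small. ∎

**Proof of Theorem 1.** *Sufficiency.* Put $\beta=\mu L^{3/2}$ and $\lambda=12\mathcal G\mu$. Let every $M_p$ be the value of $|\xi|$ at which the two entries of the minimum in (2) are equal. This value tends to infinity. Since $\xi^2L^2/y=\sqrt{LP}\,|\xi|$,
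$$\sqrt LA_1+\beta A_2/\sqrt L+A_3\le C\mu\,\mathcal E(\lambda)\to0.$$
By Lemma 9, the data satisfy the hypothesis of Lemma 3 with probability tending to one. Letting $\mu\to\infty$ gives $\mathbb E\,\mathsf d(U^w,\hat\gamma)\to0$. If $L^4=o(P)$, then (5) and Lemma 4 give $R\to0$.

For $r$ we use two independent copies, a device of Hoeffding (1952). A comparison of two moments also appears in arXiv:2612.11551. Let $V=P^{-1/2}\sum_p\epsilon_pZ_p$ with random signs $\epsilon_p$. Signs satisfy (2), and the centring term has expected norm $O(\sqrt{L/P})=o(L^{-1/2})$. Hence $\mathbb E\,\mathsf d(V,\hat\gamma)\to0$, the distance being conditional on the data.

The vectors $(\epsilon_pZ_p,\epsilon_p'Z_p)$, with a second independent set of signs, have covariance $\Sigma\oplus\Sigma$. Applying (5) to them gives, uniformly over rectangles $B$,
$$\mathbb E\big[\mathbb P(V\in B\mid Z)^j\big]=\mathbb P(\gamma\in B)^j+o(1),\qquad j=1,2.$$
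Thus $\mathbb P(\hat\gamma\in B\mid Z)-\mathbb P(\gamma\in B)\to0$ in mean, and $r\to0$.

*Necessity.* Suppose that $\mathcal E(\lambda)\ge c$ along a subsequence, for some $\lambda\ge1$. By dominated convergence, $L\to\infty$ along it, and the region $y\le1$ contributes $o(1)$. Put $y_0=(\log L)/(4\lambda)$. Then $\mathcal E(\lambda)\le o(1)+I_1+2I_2+2I_3$, where
$$I_1=\mathbb E[\xi^2e^{\lambda y};1<y\le y_0],\quad I_2=P\,\mathbb E[1\wedge(y/L);y>y_0],\quad I_3=L\,\mathbb E[\xi^2;y>L].$$
Along a further subsequence one of three cases occurs.

*Case 1: $I_1\ge c$.* Some integer $i\in[1,y_0]$ satisfies $\mathbb E[\xi^2;i<y\le i+1]\ge c'e^{-2\lambda i}$. The expected number of multipliers with $y_p>i$ is then at least $c'L^3e^{-4\lambda i}\ge c'L^2$. With probability tending to one, at least half that many occur. For a constant $\tau\in(0,1)$ take
$$j=\lfloor\tau L/i\rfloor,\quad n=\lfloor c'L^2e^{-4\lambda i}/2\rfloor,\quad \nu=\tau^3L^{-2},\quad \theta=\tau/(4\sqrt L).$$
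The second inequality in (6) holds. The left side of the first is at most $\tau L(4\lambda+C+3\log(1/\tau))$, and $\sqrt{\nu L}=4\sqrt\tau\,\theta$. For small $\tau$, Lemma 5 applies with $\kappa=1/2$, so $r\not\to0$.

*Case 2: $I_2\ge c$.* The sum $\sum_p(1\wedge(y_p/L))1\{y_p>y_0\}$ has independent terms in $[0,1]$ and mean at least $c$. By the Paley–Zygmund inequality it is at least $c/2$ with probability bounded away from zero.

Take $n=1$, $\nu=L^{-3}$ and $j_0=\lfloor L/(4\log(8L^3))\rfloor$. Select all multipliers with $y_p>y_0$, or $j_0$ of them if there are more. On the event above, their absolute values sum to at least
$$\min(c/2,\ j_0y_0/L)\sqrt{P/L}\ge c'\sqrt{P/L}.$$
Lemma 5 applies with $\theta\asymp L^{-1/2}$, so $r\not\to0$.

*Case 3: $I_2\to0$ and $I_3\ge c$.* With probability tending to one, all $y_p\le L$. The average of $\xi_p^21\{y_p\le L\}$ has mean at most $1-c/L$. Its variance is at most
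$$P^{-1}\mathbb E[\xi^4;y\le L]\le L^{-2}(y_0^2/L+I_2)=o(L^{-2}).$$
So $P^{-1}\sum_p(\xi_p-\bar\xi)^2\le1-c/(2L)$ with probability tending to one.

Let $Z_1$ consist of independent signs, and define $x$ by $T\bar\Phi(x)=1$, so that $x^2\sim2L$. By (5), $\mathbb P(\max_tU_t<x)\to e^{-1}$. Given the multipliers, the coordinates of $U^w$ are independent. On the event above, Lemma 8 and the monotonicity of $e^{x^2/2}\bar\Phi(x)$ show that each is at least $x$ with probability at most $(e^{-c/2}+o(1))/T$. Therefore
$$\liminf\mathbb P(\max_tU^w_t<x)\ge\exp(-e^{-c/2})>e^{-1},$$
and $r\not\to0$. ∎

## Appendix B. Proofs for polynomial tails

**Proof of Theorem 2.** We may assume $\omega_q\le1$. Otherwise the upper bound is trivial, and the lower bound follows by decreasing $T$. Then $L\le P^{1/3-c}$. Put
$$m=L/\log P,\qquad M=(P/m)^{1/q}.$$
Thus $M\ge P^{2/(3q)}$ and $\omega_q=mM\sqrt{L/P}\ge M^{1-q/2}$.

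*Lower bound.* Take $n=1$, $\nu=1/P$ and $j=\lfloor L/(4\log(8P))\rfloor$. Since $T\ge P^5$, we have $j\ge1$ and $j\asymp m$. For a small constant $c$, the expected number of $|\xi_p|$ exceeding $cM$ is at least $8j$. By Chebyshev's inequality, at least $j$ of them do so with probability at least $1/2$.

So (6) holds with $\theta=c'mM/\sqrt P\le L^{-1/2}$. Moreover $\sqrt{\nu L}+L/\sqrt P\le C\theta(\log P)/M=o(\theta)$. Lemma 5 gives $r\ge c\,\omega_q$.

*Upper bound.* By Lemmas 7 and 9,
$$\mathsf d(U,\gamma)+\mathbb E\,\mathsf d(\hat\gamma,\gamma)\le CL(L/P)^{1/4}.$$
This is $O(\omega_q)$, because $\omega_q=L(L/P)^{1/2-1/q}(\log P)^{1/q-1}$ and $q<4$.

Outside an event of probability $C\sqrt{L/P}\le C\omega_q$, we have $\|\hat\Sigma-\Sigma\|\le1/2$ and $\max_pb_p\le C\log P$. There we apply Lemma 3 with
$$M_p=M/b_p,\qquad \beta=c_1\sqrt P\,(\log P)/M,$$
where $c_1$ is a small constant. Then $K\le CL$, so $K\sqrt L/\beta\le C\omega_q$. All moments of $b_p$ are bounded and $M^{-q}=m/P$, so
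$$\sqrt L\,\mathbb EA_1\le C\sqrt{LP}\,M^{1-q}=C\omega_q,\qquad \frac\beta{\sqrt L}\,\mathbb EA_2\le\frac{C\beta}{\sqrt L}M^{2-q}\le C\omega_q.$$
Finally, $\alpha_pM_p=6c_1\log P$, $\alpha_p\le C(\log P)^2/M$, and $\mathbb E[|\xi|^3;|\xi|\le M]\le CM^{(3-q)_+}\log M$. Hence
$$A_3+\max_p\alpha_p\log\beta\le CP^{6c_1}(\log P)^3M^{-\min(1,q-2)}.$$
For $2<q<4$ we have $\min(1,q-2)>q/2-1$. With $c_1$ small, the last bound is at most $CM^{1-q/2}\le C\omega_q$. ∎

**Proof of Corollary 1.** The stated condition is $\omega_q\to0$. If it fails, Theorem 2 gives $r\not\to0$.

If it holds, we may increase $T$ so that $L\ge P^c$ and still $\omega_q\to0$. Fix $\lambda$, put $x_1=\sqrt P/L^{3/2}$, and define $y_1\asymp\log P$ by $e^{\lambda y_1}=L^2/\log L$. Splitting the expectation at $y=1$ and $y=y_1$ gives, with constants depending on $\lambda$,
$$\mathcal E(\lambda)\le o(1)+C\sum_{1\le i\le y_1}(x_1i)^{2-q}e^{\lambda i}+C(x_1y_1)^{2-q}\frac{L^2}{y_1}\le o(1)+C\omega_q^q.$$
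So Theorem 1 applies. For $q<6$ we have $(q-2)/(3q-2)<1/4$, and its second part applies too. ∎

## Appendix C. Tools

**Lemma 6** (Nazarov's inequality; Chernozhukov et al., 2017). *Let $G$ be a centred Gaussian vector with at most $2T$ coordinates, each of variance at least $1/2$. For all $x$ and $a>0$,*
$$\mathbb P\big(0\le\max_t(x_t+G_t)\le a\big)\le Ca\sqrt L.$$

**Lemma 7** (CCKK). *Under Assumptions 1 and 2,*
$$\mathsf d(U,\gamma)\le C\big(\log^5(TP)/P\big)^{1/4},$$
*and $\mathsf d(\mathcal N(0,S),\gamma)\le CL\|S-\Sigma\|^{1/2}$ for every covariance matrix $S$.*

**Lemma 8** (Pinelis, 2012). *If $\sum_pa_p^2=1$ and the $\epsilon_p$ are independent random signs, then for all $x>0$,*
$$\mathbb P\Big(\sum_pa_p\epsilon_p\ge x\Big)\le(1+C/x)\bar\Phi(x).$$

**Lemma 9.** *Under Assumption 1 and $L\le P$, we have $\mathbb E\|\bar Z\|^2\le CL/P$ and $\mathbb E\|\hat\Sigma-\Sigma\|\le C\sqrt{L/P}$.*

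*Proof.* Nemirovski's inequality states that $\mathbb E\|\sum_pV_p\|^2\le C\log(2d)\sum_p\mathbb E\|V_p\|^2$ for independent centred $V_p\in\mathbb R^d$. Apply it to $Z_p$ and to $Z_pZ_p^\top-\Sigma$. ∎
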